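\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{co}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{il}[thm]{Illustration}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

\title{\textbf{Minimax exponents of testing under irregular and unknown multiplicative measurement error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study goodness-of-fit and two-sample testing from $n$ observations with multiplicative measurement error, over Mellin--Sobolev classes on a line $c\neq1$ under a moment bound. The error density satisfies boundedness and moment conditions, and its Mellin transform has a bounded analytic continuation at high frequencies. This covers every bounded density with compact support in $(0,\infty)$. The transform may have zeros, and no rate of decay is prescribed. For each such error we determine the minimax radius of testing up to a factor $n^{o(1)}$ when the error is known; for goodness-of-fit we assume that the null density has a polynomial tail. For two samples with a common unknown error, of which $m\geq0$ draws are available, we construct a single max-test and bound its radius by an explicit formula. Up to factors $n^{o(1)}$ in the radius and in $m$, the formula is minimax over a class of errors defined by rearranging frequencies. Not knowing the error leaves the exponent unchanged if the modulus of its transform is monotone, but in general it costs a power of $n$. On a class defined by an average ill-posedness condition we find three regimes, one of which is governed by $n^2m$.
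\end{abstract}

{\footnotesize\noindent\textit{Keywords:} Minimax radius of testing, Mellin transform, Unknown error distribution, Two-sample test, Bonferroni aggregation}

\section{Introduction}

Let $X$ and $U$ be independent positive random variables with Lebesgue densities $f$ and $\ph$. Only the product $Y=XU$ is observed. Its density is
\[
(f*\ph)(y)=\int_0^\infty f(x)\ph(y/x)x^{-1}dx .
\]
We consider two tasks. In the \emph{goodness-of-fit task}, $\ph$ is known and we test $f=f_o$ from $n$ copies of $Y$. In the \emph{two-sample task} we test $f=f'$ from samples of size $n$ with densities $f*\ph$ and $f'*\ph$. Here $\ph$ is unknown, and there is a calibration sample of $m\geq 0$ draws from it.

The model goes back to the multiplicative censoring of Vardi (1989). Estimation by means of the Mellin transform $\M$ was developed by Belomestny and Goldenshluger (2020) and Brenner Miguel et al.\ (2021). Calibration samples were studied for additive errors by Neumann (1997), and for multiplicative errors by Brenner Miguel et al.\ (2024) and Johannes and Siebel (2026).

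Our starting point is the goodness-of-fit test of Johannes and Neubert (2025). They treat a general known error whose transform has no zeros. Their upper bound for the radius of testing depends on the error through weighted $L^4$- and $L^\infty$-norms of $1/\M[\ph]$ on $[-k,k]$. It leaves open which feature of the error really determines the radius, and how much of the performance is due to knowing the error.

In related models these questions have been studied mainly for regularly decaying transforms. Lower bounds are due to Butucea (2007) and Butucea et al.\ (2009) for additive errors, and to Schluttenhofer and Johannes (2020) for circular errors. Laurent et al.\ (2011) and Schluttenhofer and Johannes (2020) showed that, in the usual smoothness scales, direct tests that do not invert the operator can be optimal. In Gaussian models, Marteau and Sapatinas (2017, 2025) treat noisy singular values and finite dictionaries of operators. Farahi and Vashistha (2026) compare two samples under an unknown additive error with the help of an audit sample.

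We answer both questions up to factors $n^{o(1)}$, for Mellin--Sobolev classes on a line $c\ne1$ and under Assumptions~\ref{A1} and~\ref{A2} below. These ask for boundedness, moments and an analytic continuation of $\M[\ph]$, but not for any particular decay. The relevant quantities are the \emph{local powers} $P_j=\int_{j-1/2}^{j+1/2}|\M[\ph]|^2$. On a dyadic block of frequencies, the variance term of our test is
\begin{equation}\label{eq:intro}
\frac1n\Big\{\Big(\sum_j P_j^{-2}\Big)^{1/2}+\text{sum of the $\lfloor\sqrt d\rfloor$ largest values of }P_j^{-1}\Big\},
\quad d=\#\{j:mP_j\le1\}.
\end{equation}
The first summand gives the minimax radius for each individual known error, provided that in the goodness-of-fit task $f_o$ has a polynomial tail. In particular, zeros of $\M[\ph]$ matter only through their effect on the $P_j$. The second summand is the price of not knowing the error. It cannot be avoided uniformly over errors whose ordered local powers are at least those of $\ph$, up to a logarithmic factor.

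This price can be polynomial. Consider bounded errors on a fixed compact interval with $\sum_{j\le k}P_j^{-2}\lesssim k^{4\sigma+1}$, $\sigma>1/2$. For regularity $s$ and weighted $L^2$-separation, the squared radius over this class is, up to $n^{o(1)}$,
\[
n^{-2s/(2s+2\sigma+1/2)}\ \text{ if $\ph$ is known},\qquad n^{-2s/(2s+2\sigma+3/4)}\ \text{ if $\ph$ is unknown and $m=0$}.
\]
The constant $3/4$ lies halfway between the familiar constants $1/2$ for testing and $1$ for estimation. We also determine the transition between the two rates as $m$ grows.

Two ideas are borrowed. Combining a sum with a maximum, with an elbow at $\sqrt d$, comes from sparse signal detection (Baraud, 2002; Ingster and Suslina, 2003; Collier et al., 2017). Here the sparsity is created by the unknown error and not by the alternative. The use of analyticity in a strip to overcome zeros appears in Belomestny and Goldenshluger (2021). We use it only in the analysis, so that the test never has to locate a zero.

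Section~\ref{sec:meth} introduces the tasks and the test, and Section~\ref{sec:stat} bounds its statistics. Section~\ref{sec:upper} gives the upper bound for the radius. Sections~\ref{sec:known} and~\ref{sec:unknown} contain the lower bounds for known and unknown errors. Auxiliary results are collected in the appendix.

\section{Methodology}\label{sec:meth}

\paragraph{Mellin transform}
Fix $c\neq1$ and put $\theta=c-1$. We write
\[
\M[h](t)=\int_0^\infty x^{\theta+2\pi\iota t}h(x)\,dx ,
\]
so that $\M[f*\ph]=\M[f]\M[\ph]$ and $\int|\M[h]|^2=\int h^2(x)x^{2c-1}dx$. On the logarithmic scale $h$ becomes $H(z)=e^zh(e^z)$ and $*$ becomes the additive convolution $\star$. With $\hat H(\zeta)=\int e^{2\pi\iota\zeta z}H(z)dz$ we have
\begin{equation}\label{eq:log}
\M[h](t)=\hat H\big(t-\iota\theta/(2\pi)\big).
\end{equation}
If $h$ is a density with $\int x^{2\theta}h(x)dx\le v$, then $\M[h]$ is holomorphic and bounded by $1+v$ on the strip $|\operatorname{Im}\zeta|<|\theta|/(2\pi)$. This is where $c\neq1$ is needed.

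\begin{ass}\label{A1}
For some $K$ we have $\sup_x x^{2c-1}\ph(x)\le K$, $\E U^{2\theta}\le K$ and $\E|\log U|\le K$.
\end{ass}

\begin{ass}\label{A2}
For every $y>0$ there is $t_y$ such that $\M[\ph]$ has a bounded holomorphic continuation to $\{\operatorname{Re}\zeta>t_y,\ |\operatorname{Im}\zeta|<y\}$.
\end{ass}

Assumption~\ref{A2} holds whenever $U$ has moments of all real orders. It also holds for uniform, Beta, Pareto, Gamma and Weibull errors, whose transforms are built from Gamma and rational functions. It is preserved under products and finite mixtures. We denote by $\cE_K$ the set of all densities that are bounded by $K$ and vanish outside $[e^{-1},e]$. Its elements satisfy both assumptions.

\paragraph{Testing tasks}
Fix $a\in\R$, $s>a\vee0$, $R>0$, $v\ge1$ and $p\ge2$. Let $\cD$ be the set of densities $f$ with $\int f^2(x)x^{2c-1}dx<\infty$ and $\int x^{p\theta}f(x)dx\le v$. Johannes and Neubert (2025) work with $p=4$. Put
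\[
\|h\|_\alpha^2=\int_\R|\M[h](t)|^2(1+t^2)^\alpha dt .
\]
We call $f,f'\in\cD$ \emph{$\rho$-separated} if $\|f-f'\|_s\le R$ and $\|f-f'\|_a\ge\rho$. As in that paper, $a=0$, $a=-1$ and $a\in\mathbb N$ correspond to weighted $L^2$-distances between densities, survival functions and derivatives.

In the two-sample task we observe independent samples $Y_1,\dots,Y_n$ from $f*\ph$, $Y_1',\dots,Y_n'$ from $f'*\ph$ and $U_1,\dots,U_m$ from $\ph$. The risk of a possibly randomised test $\Delta$ over a set $\Phi$ of errors is
\[
\cR(\Delta|\Phi,\rho^2)=\sup_{\ph\in\Phi,\,f\in\cD}\Pb_{\ph,f,f}(\Delta=1)+\sup_{\substack{\ph\in\Phi\\ f,f'\ \rho\text{-separated}}}\Pb_{\ph,f,f'}(\Delta=0).
\]
The goodness-of-fit risk $\cR_o(\Delta|\ph,f_o,\rho^2)$ is obtained by fixing $\ph$ and $f'=f_o$. In that task the second sample can be simulated, so two-sample tests apply. A sequence $\rho_n^2$ is the \emph{squared minimax radius up to $n^{o(1)}$} if, for every $\eps>0$, the smallest possible risk tends to $0$ at $n^\eps\rho_n^2$ and to $1$ at $n^{-\eps}\rho_n^2$.

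Throughout, $\ell=\log n$ and $n$ is large. Constants $C$ do not depend on $n,m,f,f'$.

\paragraph{Local powers}
For integers $j,l\ge0$ define the cell $I_j$, its local power and the block $B_l$ by
\[
I_j=[j-\tfrac12,j+\tfrac12],\qquad P_j=\int_{I_j}|\M[\ph](t)|^2dt,\qquad B_l=\{2^l-1,\dots,2^{l+1}-2\}.
\]
By analyticity $P_j>0$. Let $P_{l,1}\le\dots\le P_{l,2^l}$ be the ordered values of $(P_j)_{j\in B_l}$. For $m\in[0,\infty]$ set
\begin{align}
d_l(m)&=\#\{j\in B_l: mP_j\le1\},\qquad
V_l(m)=\Big(\sum_{j\in B_l}P_j^{-2}\Big)^{1/2}+\sum_{1\le i\le\sqrt{d_l(m)}}P_{l,i}^{-1},\nonumber\\
\rho_\ph^2(n,m)&=\max_{l\ge0}\ 4^{al}\Big(4^{-sl}\wedge\frac{V_l(m)}n\Big).\label{eq:radius}
\end{align}
The value $m=\infty$, for which $d_l=0$, stands for a known error.

Let $l_n$ be the largest $l$ with $2^l\le 2n$. Assumption~\ref{A1} gives $\sum_jP_j\le K$, hence $V_l(m)\ge2^{3l/2}/K$. So for $l\geq l_n$ the $l$-th term in \eqref{eq:radius} equals $4^{-(s-a)l}$. Consequently the maximum is attained at some $l\le l_n$, and
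\begin{equation}\label{eq:tail}
\sum_{l> l_n}4^{-(s-a)l}\le C\rho_\ph^2(n,m).
\end{equation}

\begin{il}\label{il:1}
\begin{itemize}
\item[(i)] Jensen's inequality gives $P_j^{-2}\le\int_{I_j}|\M[\ph]|^{-4}$. Hence $\rho^2_\ph(n,\infty)$ is at most a constant times the squared radius of Johannes and Neubert (2025).
\item[(ii)] If $(P_j)$ is of the order of a non-increasing sequence, then $V_l(0)\le CV_{l+1}(\infty)$. Thus $\rho_\ph^2(n,0)\le C\rho_\ph^2(n,\infty)$.
\item[(iii)] If $P_j\asymp(j+1)^{-2\sigma}$ and $\sigma+a\geq-1/4$, then $\rho^2_\ph(n,m)\asymp n^{-4(s-a)/(4s+4\sigma+1)}$ for all $m$. An example with $\sigma=1$ is $c=0$ and $U$ uniform on $[1/2,3/2]$. Here $\M[\ph]$ has infinitely many real zeros.
\end{itemize}
\end{il}

\paragraph{The max-test}
Let $\xi_i(t)=Y_i^{\theta+2\pi\iota t}-(Y_i')^{\theta+2\pi\iota t}$. For a finite set $S$ of cells put $I_S=\bigcup_{j\in S}I_j$ and
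\[
\hat e_S=\frac1{n(n-1)}\sum_{i\neq i'}\int_{I_S}\xi_i(t)\overline{\xi_{i'}(t)}\,dt,\qquad
e_S=\E\hat e_S=\int_{I_S}|\M[f-f']\M[\ph]|^2 .
\]
This is a two-sample form of the statistic of Johannes and Neubert (2025) in which nothing is divided by $\M[\ph]$. We write $e_j=e_{\{j\}}$.

The calibration sample serves only to rank the cells. Let
\[
\hat P_j=\int_{I_j}\Big|\frac1m\sum_{i\le m}U_i^{\theta+2\pi\iota t}\Big|^2dt,
\]
with $\hat P_j=0$ if $m=0$ and $\hat P_j=P_j$ if $m=\infty$. The collection $\cK$ contains, for each $l\le l_n$,
\begin{itemize}
\item all singletons in $B_l$, and
\item for $0\le i\le l$, the set of the $2^i$ cells of $B_l$ with the smallest $\hat P_j$, ties being broken by index.
\end{itemize}
The test is
\begin{equation}\label{eq:test}
\Delta_{n,m}=\max_{S\in\cK}\mathbf 1\{\hat e_S>\tau_S\},\qquad \tau_S=\ell^2\sqrt{|S|}/n .
\end{equation}
It does not depend on $a,s,R,v,p$, and for $m<\infty$ it does not depend on $\ph$.

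\section{Bounds for the test statistics}\label{sec:stat}

\begin{pr}[Error probabilities]\label{pr:stat}
Let Assumption~\ref{A1} hold and $f,f'\in\cD$. Conditionally on the calibration sample, and with $C$ depending only on $K$ and $v$:
\begin{itemize}
\item[(i)] if $f=f'$, then $\Pb(\Delta_{n,m}=1)\le C/\ell$;
\item[(ii)] if $e_S\ge2\tau_S$ for some $S\in\cK$, then $\Pb(\Delta_{n,m}=0)\le C/\ell^2$.
\end{itemize}
\end{pr}

\begin{proof}[Proof of Proposition~\ref{pr:stat}]
We have $\E Y^{2\theta}\le Kv$ and $\sup_y y^{2c-1}(f*\ph)(y)\le K\,\E X^{2\theta}\le Kv$. By Plancherel's identity, the latter bound gives
\[
\E\Big|\int Y^{\theta+2\pi\iota t}u(t)dt\Big|^2\le Kv\|u\|_{L^2}^2\qquad\text{for }u\in L^2(I_S).
\]
Regard $\xi_1$ as an element of the real Hilbert space $L^2(I_S;\mathbb C)$. Its covariance operator has norm at most $C$ and trace at most $C|S|$, so its squared Hilbert--Schmidt norm is at most $C|S|$. Hoeffding's decomposition yields
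\begin{equation}\label{eq:var}
\operatorname{Var}(\hat e_S)\le C\big(e_S/n+|S|/n^2\big).
\end{equation}
Assertion (ii) follows from Chebyshev's inequality.

Let $f=f'$. The collection $\cK$ contains $O(\ell^2)$ sets that are not singletons. By \eqref{eq:var}, each of them leads to rejection with probability at most $C/\ell^4$. For singletons, $\hat e_{\{j\}}\le2\int_{I_j}|n^{-1}\sum_i\xi_i|^2$. By Lemma~\ref{lem:max}, the maximum of the right-hand side over $j<4n$ has expectation at most $C\ell/n$. Markov's inequality gives (i).
\end{proof}

\section{Upper bound for the radius of testing}\label{sec:upper}

\begin{thm}[Radius of the max-test]\label{thm:upper}
Let $\ph$ satisfy Assumptions~\ref{A1} and~\ref{A2}. For every $\eps>0$,
\[
\sup_{m\in\{0,1,\dots,\infty\}}\cR\big(\Delta_{n,m}\,\big|\,\{\ph\},\,n^\eps\rho_\ph^2(n,mn^{-\eps})\big)\longrightarrow0\qquad(n\to\infty).
\]
For each $K$, the convergence is uniform over $\ph\in\cE_K$.
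\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\delta=\ell^2/m\in[0,\infty]$. By Lemma~\ref{lem:max}, the event
\begin{equation}\label{eq:cal}
\max_{j<4n}\big|\hat P_j^{1/2}-P_j^{1/2}\big|\le\delta^{1/2}
\end{equation}
has probability at least $1-C/\ell$. Write $V_l=V_l(mn^{-\eps})$ and $h=f-f'$, where $\|h\|_s\le R$. By Proposition~\ref{pr:stat}, it suffices to show that \eqref{eq:cal} and
\begin{equation}\label{eq:small}
e_S<2\tau_S\quad\text{for all }S\in\cK
\end{equation}
imply $\|h\|_a^2<n^\eps\rho_\ph^2(n,mn^{-\eps})$.

Fix $l\le l_n$ and let $A_x=\{j\in B_l:P_j\le x\}$. We claim that
\begin{equation}\label{eq:level}
e_{A_x}/x\le C\ell^2V_l/n\qquad\text{for all }x>0.
\end{equation}
If $x\ge\delta$, then \eqref{eq:cal} gives $A_x\subseteq\{j\in B_l:\hat P_j\le4x\}\subseteq A_{9x}$. The middle set is an initial segment of the ranking. If it is not empty, it lies in some $S\in\cK$ with $|S|\le2|A_{9x}|$. Hence
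\begin{equation}\label{eq:seg}
e_{A_x}\le 2\ell^2\sqrt{2|A_{9x}|}/n .
\end{equation}
As $\sqrt{|A_{9x}|}/(9x)\le(\sum_{j\in B_l}P_j^{-2})^{1/2}$, the claim follows in this case.

If $x<\delta$, put $d=d_l(mn^{-\eps})$, so that $|A_{9\delta}|\le d$. We use \eqref{eq:small} for singletons and \eqref{eq:seg} at level $\delta$; for $m=0$ we use $S=B_l$ instead of \eqref{eq:seg}. This gives
\[
\frac{e_{A_x}}x\le\frac{2\ell^2}{n}\cdot\frac{|A_x|\wedge\sqrt{2d}}{x}\le\frac{6\ell^2}n\sum_{i\le\sqrt d}P_{l,i}^{-1},
\]
and \eqref{eq:level} is proved.

Let $u_l=\int_{I_{B_l}}|\M[h]|^2$. Regularity gives $u_l\le C4^{-sl}$ for every $l$. Suppose that $l\le l_n$ and $V_l/n<4^{-sl}$. Then $1/n\le P_j\le K$ on $B_l$. Summing \eqref{eq:level} over $O(\ell)$ dyadic levels gives $\sum_{j\in B_l}e_j/P_j\le C\ell^3V_l/n$. By Lemma~\ref{lem:div},
\[
u_l\le n^{\eps/2}\sum_{j\in B_l}\frac{e_j}{P_j}+2^ln^{-3}\le Cn^{\eps/2}\ell^3\frac{V_l}n .
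\]
Thus $u_l\le Cn^{\eps/2}\ell^3(4^{-sl}\wedge V_l/n)$ for all $l\le l_n$. Since $|\M[h]|$ is even, \eqref{eq:tail} yields
\[
\|h\|_a^2\le C\sum_l4^{al}u_l\le Cn^{\eps/2}\ell^4\rho_\ph^2(n,mn^{-\eps}).
\]
This is the required bound. All estimates are uniform over $\cE_K$.
\end{proof}

\section{Lower bound for a known error}\label{sec:known}

We say that $f_o$ has a \emph{polynomial tail} if, for some $\beta\geq1$, either $f_o(x)\ge\beta^{-1}x^\beta$ for all $x<1/\beta$, or $f_o(x)\ge\beta^{-1}x^{-\beta}$ for all $x>\beta$. Gamma, Weibull, Beta and Pareto densities have this property.

\begin{thm}[Lower bound for each error]\label{thm:known}
Let $\ph$ satisfy Assumptions~\ref{A1} and~\ref{A2}. Let $f_o\in\cD$ have a polynomial tail and satisfy $\int x^{p\theta}f_o(x)dx<v$. For every $\eps>0$,
\[
\inf_\Delta\cR_o\big(\Delta\,\big|\,\ph,f_o,\,n^{-\eps}\rho_\ph^2(n,\infty)\big)\longrightarrow1 .
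\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $W$ be a large integer, to be chosen in terms of $\eps$, and put
\[
\eta=1/W,\qquad N=\lceil6\ell\rceil,\qquad L=N/W .
\]
In exponents $n^{\pm C\eta}$ the constant $C$ does not depend on $W$. Other constants may depend on it.

Let $F_o$ and $\kappa$ be the densities of $\log X$ under the null and of $\log U$, and let $G_o=F_o\star\kappa$. Choose $z_0=\pm3L$ on the side of the polynomial tail. Then
\begin{equation}\label{eq:floor}
F_o\ge n^{-C\eta}\ \text{ on }\{|z-z_0|\le2L\},\qquad G_o\ge n^{-C\eta}\ \text{ on }Z:=\{|z-z_0|\le L\}.
\end{equation}

\emph{Step 1: frequencies.} For any fixed $l_0$, the terms with $l\le l_0$ in \eqref{eq:radius} are all of order $1/n$. Up to a constant, the maximum is therefore attained at some $l\in[l_0,l_n]$. Choose $r\le2^l$ to maximise $\sqrt r/P_{l,r}$, so that $V_l(\infty)\le\sqrt{(l+1)r}/P_{l,r}$. With $x=P_{l,r}\vee n^{-1}$ we obtain
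\begin{equation}\label{eq:E}
\rho_\ph^2(n,\infty)\le C\sqrt\ell\,4^{al}E,\qquad E:=4^{-sl}\wedge\frac{\sqrt r}{nx}.
\end{equation}
Round the indices of the $r$ weakest cells of $B_l$ up to multiples of $4W$. The resulting set $J$ satisfies $r/(4W)\le|J|\le r$, and its elements are of order $2^l$. By \eqref{eq:log}, $\hat\kappa(t)=\M[\ph](t+\iota\theta/(2\pi))$. For $l_0$ large, Lemma~\ref{lem:err}(ii) gives
\begin{equation}\label{eq:kap}
|\hat\kappa(t)|^2\le Cn^\eta x\qquad\text{for }|t-j|\le W,\ j\in J.
\end{equation}

\emph{Step 2: alternatives.} Let $b$ be the $N$-fold convolution of the uniform density on $[-\frac1{2W},\frac1{2W}]$. It is supported in $[-L/2,L/2]$ and bounded by $W$, and
\begin{equation}\label{eq:b}
\hat b(\zeta)=\Big(\frac{\sin(\pi\zeta/W)}{\pi\zeta/W}\Big)^N,\qquad
|\hat b(\zeta)|\le e^{\pi L|\operatorname{Im}\zeta|}\,\bar b(\zeta),\qquad \bar b(\zeta):=\Big(1\wedge\frac W{\pi|\zeta|}\Big)^N .
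\end{equation}
Note that $\pi^{-N}\le n^{-6}$ and $\sum_{j\in4W\Z}\bar b(t-j)\le2$ for real $t$. For independent random signs $\omega_j$ put
\[
\psi_j(z)=b(z-z_0)\cos\big(2\pi j(z-z_0)\big),\qquad H_\omega=\gamma\sum_{j\in J}\omega_j\psi_j,\qquad\gamma^2=\frac{n^{-\eps/2}E}{|J|}.
\]
We have $\int\psi_j=\hat b(j)=0$. By Lemma~\ref{lem:class}(iii), on an event $\Omega$ of probability $1-o(1)$ we have $\|H_\omega\|_\infty\le Cn^{-\eps/4}\sqrt\ell$. For $W$ large, \eqref{eq:floor} then gives $|H_\omega|\le o(1)F_o$. So on $\Omega$, $F_o+H_\omega$ is the logarithmic version of a density $f_o+h_\omega\in\cD$.

Let $b_\theta(z)=e^{\theta z}b(z)$. By \eqref{eq:log},
\[
|\M[h_\omega](t)|=\frac\gamma2e^{\theta z_0}\Big|\sum_{j\in J}\omega_j\big(\hat b_\theta(t-j)+\hat b_\theta(t+j)\big)\Big| .
\]
Here $|\hat b_\theta|\le n^{C\eta}\bar b$ by \eqref{eq:b}, and $\int|\hat b_\theta|^2=\int b_\theta^2\ge n^{-C\eta}$. It follows that
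\[
\|h_\omega\|_s^2\le n^{C\eta}\gamma^2\sum_{j\in J}\int\bar b(t-j)(1+t^2)^sdt\le n^{C\eta}\gamma^2|J|4^{sl}\le R^2 .
\]
On $|t-j|\le W$, all terms other than $\hat b_\theta(t-j)$ sum to $O(n^{-5})$, and $\int_{|t|>W}|\hat b_\theta|^2=O(n^{-5})$. By \eqref{eq:E}, for $W$ large,
\[
\|h_\omega\|_a^2\ge n^{-C\eta}\gamma^2|J|4^{al}\ge n^{-\eps}\rho_\ph^2(n,\infty).
\]

\emph{Step 3: the observed perturbation is concentrated on $Z$.} By Fourier inversion,
\[
(\psi_j\star\kappa)(z_0+y)=\operatorname{Re}\int\hat b(t-j)\hat\kappa(t)e^{-2\pi\iota ty}dt .
\]
Let $|y|\ge L$. Replace the segment $[j-W,j+W]$ by the other three sides of a rectangle of height $W$, in the half plane where $|e^{-2\pi\iota\zeta y}|\le1$. By Assumption~\ref{A2} this is allowed for $l_0$ large, and $\hat\kappa$ is bounded on the new contour. By \eqref{eq:b}, the integrand is at most $Ce^{-\pi N}$ on the horizontal side and at most $C\bar b(\zeta-j)$, with $|\zeta-j|\ge W$, elsewhere. Hence $|\psi_j\star\kappa|\le Cn^{-6}$ outside $Z$.

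We use this bound for $|y|\le n^2$, and $\Pb(|\log U|>n^2-L)\le Cn^{-2}$ for the rest. Since $\gamma|J|\le\sqrt{2n}$ and $\|H_\omega\|_{L^1}\le1$ on $\Omega$, we get
\begin{equation}\label{eq:far}
\int_{Z^c}|H_\omega\star\kappa|\le Cn^{-2}\qquad\text{on }\Omega .
\end{equation}

\emph{Step 4: second moment.} Let $\Gamma$ be the matrix with entries $\int_Z(\psi_j\star\kappa)(\psi_{j'}\star\kappa)/G_o$. By \eqref{eq:floor}, Plancherel's identity, the Cauchy--Schwarz inequality and \eqref{eq:kap},
\[
0\le u^\top\Gamma u\le n^{C\eta}\sum_{j\in J}u_j^2\int\bar b(t-j)|\hat\kappa(t)|^2dt\le n^{C\eta}x|u|^2 .
\]
Hence the Frobenius norm of $A=n\gamma^2\Gamma$ is at most $n^{1+C\eta}\gamma^2x\sqrt{|J|}\le n^{C\eta-\eps/2}$, which tends to zero for $W$ large.

On $\Omega$ we have $|H_\omega\star\kappa|\le G_o$. So for $\omega,\omega'\in\Omega$, \eqref{eq:far} gives
\[
\Big(1+\int\frac{(H_\omega\star\kappa)(H_{\omega'}\star\kappa)}{G_o}\Big)^n\le\exp\big(\omega^\top A\omega'+C/n\big).
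\]
Comparing the signs with Gaussian variables gives $\E\exp(\omega^\top A\omega')\le\det(I-A^2)^{-1/2}\to1$. Lemma~\ref{lem:class}(iv), applied to the signs conditioned on $\Omega$, completes the proof.
\end{proof}

A density $f_o$ as in Theorem~\ref{thm:known} always exists: take the uniform density on $(0,1)$ if $c>1$, and $x^{-2}\mathbf 1\{x>1\}$ if $c<1$. Thus the lower bound also applies to the two-sample task, and Theorem~\ref{thm:upper} gives the following.

\begin{co}[Minimax radius for a known error]\label{co:known}
Under Assumptions~\ref{A1} and~\ref{A2}, $\rho^2_\ph(n,\infty)$ is the squared minimax radius up to $n^{o(1)}$ of the two-sample task with $\Phi=\{\ph\}$. The same holds for the goodness-of-fit task with any $f_o$ as in Theorem~\ref{thm:known}.
\end{co}

For the errors of Illustration~\ref{il:1}(ii), the test $\Delta_{n,0}$ attains this radius up to $n^{o(1)}$ without any information on $\ph$. We show next that in general no test can do so.

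\section{Testing radius for an unknown error}\label{sec:unknown}

A lower bound for an unknown error has to range over a class, because a test may be tailored to any single error. We use classes that constrain the sizes of the local powers in each block, but not their positions.

\subsection{\textit{Errors with hidden weak frequencies}}

A \emph{profile} is an array $\mu$ of numbers $0<\mu_{l,1}\le\dots\le\mu_{l,2^l}$, $l\ge0$, with
\begin{equation}\label{eq:prof}
\sum_{l\ge0}\Big((l+1)\sum_{i}\mu_{l,i}\Big)^{1/2}\le\lambda_* .
\end{equation}
Let $\Phi(\mu)$ be the set of all $\ph\in\cE_{K_*}$ with $P_{l,i}\ge\mu_{l,i}$ for all $l,i$. The constants $\lambda_*,K_*>0$ depend only on $c$ and are fixed in the next proof.

\begin{pr}[Lower bound over a profile]\label{pr:hidden}
Let $\mu$ be a profile and $\eps>0$. Let $l,r,m$ be integers depending on $n$ such that
\[
n^{2\eps}\le r^2\le2^l\le2n,\qquad m\,\mu_{l,r^2}\le n^{-\eps}.
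\]
Then
\[
\inf_\Delta\cR\Big(\Delta\,\Big|\,\Phi(\mu),\ n^{-\eps}4^{al}\Big(4^{-sl}\wedge\frac r{n\mu_{l,r}}\Big)\Big)\longrightarrow1 .
\]
\end{pr}

\begin{proof}[Proof of Proposition~\ref{pr:hidden}]
We call a quantity \emph{negligible} if it is $O(n^{-A})$ for every $A$.

\emph{Step 1: prescribing local powers.} Take a smooth $\chi_0\ge0$ with compact support in $(-1,1)$ and $\sum_{k\in\Z}\chi_0(\cdot-k)=1$. Put $\chi(z)=e^{-\theta z}\chi_0(z)\pi z/\sin(\pi z)$. Let
\[
T(z)=\alpha_0+2\sum_{j\ge1}\alpha_j\cos(2\pi jz),\qquad\alpha_0=1,
\]
take values in $[\frac12,\frac32]$, and let $\log U$ have density $c_T\chi T$. The normalising constant satisfies $c_T\ge c_*$, and the density of $U$ lies in $\cE_{K_*}$, with $c_*,K_*>0$ depending only on $c$. Moreover,
\begin{equation}\label{eq:presc}
\int_{I_j}\M[\ph](t)dt=c_T\int\chi_0(z)T(z)e^{2\pi\iota jz}dz=c_T\alpha_j,\qquad\text{hence}\quad P_j\ge c_*^2\alpha_j^2 .
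\end{equation}

Let $d=\lfloor r^2/2\rfloor$. For the $i$-th cell of a block $B_{l'}$, $l'\ge1$, set $|\alpha_j|=\sqrt{\mu_{l',i}}/c_*$. The only exceptions are the first $d$ cells of $B_l$, where we set $|\alpha_j|=\sqrt{\mu_{l,d}}/c_*$. Since $d\mu_{l,d}\le\sum_i\mu_{l,i}$, this at most doubles the sum of squares in that block.

By Lemma~\ref{lem:class}(iii) and \eqref{eq:prof}, for $\lambda_*$ small the signs can be chosen block by block so that the resulting function $T_\emptyset$ satisfies $\|T_\emptyset-1\|_\infty\le1/4$. We also require $\lambda_*\le c_*$. By \eqref{eq:presc}, the corresponding error belongs to $\Phi(\mu)$.

\emph{Step 2: weakening random runs of cells.} Put $W=\lceil n^{\eps/5}\rceil$. The first $d$ cells of $B_l$ contain $M=\lfloor d/(2W+1)\rfloor$ disjoint runs of $2W+1$ consecutive cells, with centres $t_1,\dots,t_M$. Let $J$ be a uniformly distributed subset of $\{1,\dots,M\}$ of size $r'=\lfloor r/W^2\rfloor$.

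On the runs indexed by $J$, lower $|\alpha_j|$ to $\sqrt{\mu_{l,r}}/c_*$ and keep the signs. Call the result $T_J=T_\emptyset+D_J$. Then
\[
\|D_J\|_\infty\le Cr'W\sqrt{\mu_{l,d}}\le CW^{-1}\sqrt{d\mu_{l,d}}\longrightarrow0 .
\]
At most $r$ cells have been lowered, so this error also belongs to $\Phi(\mu)$. Denote its logarithmic density by $\kappa_J$. If $J'$ is an independent copy of $J$, comparison of the hypergeometric with the binomial law gives
\begin{equation}\label{eq:overlap}
\E\exp(|J\cap J'|)\le\exp(2r'^2/M)\le\exp(C/W^3)\longrightarrow1 .
\end{equation}

\emph{Step 3: hypotheses.} Let $z_0=-4\operatorname{sign}\theta$. Fix a smooth density $F_o$ that is positive exactly on $|z-z_0|<4$. Since $e^{\theta z}\le1$ there, every bounded density on this interval corresponds to an element of $\cD$. With $x=\mu_{l,r}\vee n^{-1}$ and independent signs $\omega_i$, put
\[
\psi_i(z)=\chi_0(z-z_0)\cos(2\pi t_iz),\qquad H=\gamma\sum_{i\in J}\omega_i\psi_i,\qquad\gamma^2=\frac1W\Big(\frac{4^{-sl}}r\wedge\frac1{nx}\Big).
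\]
Then $\int H=0$. Given $J$, we condition the signs on $\|H\|_\infty\le C\gamma\sqrt{r'\ell}$, which has positive probability by Lemma~\ref{lem:class}(iii). This bound tends to zero, so $F_o+H$ is a density.

Under the null we take the error $\kappa_\emptyset$ and the pair $(F_o,F_o)$. Under the alternative we take $\kappa_J$ and the pair $(F_o+H,F_o)$.

The Fourier transform of $e^{\theta z}\chi_0(z-z_0)$ decays faster than any power. The $t_i$ are of order $2^l$ and more than $2W$ apart. Therefore the perturbation $h$ that corresponds to $H$ satisfies $\|h\|_\alpha^2\asymp\gamma^2r'4^{\alpha l}$ for $\alpha\in\{a,s\}$. This gives $\|h\|_s\le R$ and
\[
\|h\|_a^2\ge\frac{4^{al}}{CW^3}\Big(4^{-sl}\wedge\frac r{nx}\Big)\ge n^{-\eps}4^{al}\Big(4^{-sl}\wedge\frac r{n\mu_{l,r}}\Big).
\]

\emph{Step 4: the calibration sample.} We generate it from auxiliary draws $Z$ with density $\frac12+D_J$ on $[-1,1]$, where $D_\emptyset=0$. Fix a small constant $\lambda>0$. Given $Z$, do one of the following:
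\begin{itemize}
\item with probability $\lambda\chi(Z)$, return $Z$;
\item with probability $\lambda\int\chi(T_\emptyset-\frac12)$, return an independent draw with density proportional to $\chi(T_\emptyset-\frac12)$;
\item otherwise, return nothing.
\end{itemize}
The rule does not depend on $J$. Its output has sub-density $\lambda\chi T_J$, so the returned values are independent draws from $\kappa_J$. By Markov's inequality, $mW$ auxiliary draws produce at least $m$ values with probability $1-O(1/W)$. Up to $o(1)$ in the risk, we may thus replace the calibration sample by these $mW$ draws.

By orthogonality of the cosines and $m\mu_{l,d}\le n^{-\eps}$, their contribution to the second moment is
\begin{equation}\label{eq:m1}
\Big(1+4\int_0^1D_JD_{J'}\Big)^{mW}\le\exp\big(CmW^2\mu_{l,d}|J\cap J'|\big)\le\exp\big(\tfrac12|J\cap J'|\big).
\end{equation}

\emph{Step 5: the two main samples.} Let $G_o=F_o\star\kappa_\emptyset$. The trigonometric polynomial $D_J$ has at most $r$ terms, with bounded coefficients and frequencies at least $n^{2\eps}-1$. Since $\chi$ and $F_o$ are smooth, $\int\chi D_J$ and $\|F_o\star(\chi D_J)\|_{L^1}$ are negligible. Hence so is $\|F_o\star\kappa_J-G_o\|_{L^1}$.

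Under the alternative we may therefore give the two samples the densities $G_o+H\star\kappa_J$ and $G_o$. The former is indeed a density. Namely, $H\star\kappa_J$ is uniformly $o(1)$, has integral zero and vanishes outside $\{|z-z_0|\le2\}$. On this interval $G_o$ is bounded below, and each derivative of $1/G_o$ is bounded, uniformly in $n$.

Write $\psi_i\star\kappa_J(z)=\operatorname{Re}\big(e^{2\pi\iota t_iz}\Psi_{i,J}(z)\big)$ with
\[
\Psi_{i,J}(z)=c_{T_J}\int\chi_0(z-z_0-u)\chi(u)T_J(u)e^{-2\pi\iota t_iu}du .
\]
These functions are smooth and vanish for $|z-z_0|\geq2$, and each of their derivatives is uniformly bounded. Repeated integration by parts shows that $\int(\psi_i\star\kappa_J)(\psi_{i'}\star\kappa_{J'})/G_o$ is negligible for $i\ne i'$. For $i\in J$, expanding $T_J$ gives, for every $A$,
\[
|\Psi_{i,J}|\le C_A\sum_{j\in\Z}|\alpha_{|j|}|(1+|j-t_i|)^{-A}.
\]
The coefficients within distance $W$ of $t_i$ have modulus $\sqrt{\mu_{l,r}}/c_*$, and the others are bounded. Taking $A$ large, we get $|\Psi_{i,J}|\le C\sqrt x$. For two alternatives $(J,H)$ and $(J',H')$ we conclude that
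\begin{equation}\label{eq:m2}
\Big(1+\int\frac{(H\star\kappa_J)(H'\star\kappa_{J'})}{G_o}\Big)^n\le\exp\big(Cn\gamma^2x|J\cap J'|+o(1)\big)\le\exp\big(\tfrac12|J\cap J'|+o(1)\big).
\end{equation}
By \eqref{eq:overlap}, the product of \eqref{eq:m1} and \eqref{eq:m2} has expectation at most $1+o(1)$. Lemma~\ref{lem:class}(iv) completes the proof.
\end{proof}

\subsection{\textit{Optimality of the max-test}}

Let $\ph$ satisfy Assumption~\ref{A1}. Since $\sum_jP_j\le K$, the array
\[
\mu^\ph_{l,i}=\lambda(l+1)^{-4}P_{l,i},\qquad\lambda=1\wedge\lambda_*^2/(9K),
\]
is a profile. Put $\Phi_\ph=\{\ph\}\cup\Phi(\mu^\ph)$. Up to a logarithmic factor and a rearrangement within blocks, each error in $\Phi_\ph$ has at least the local powers of $\ph$.

\begin{thm}[Minimax radius for an unknown error]\label{thm:unknown}
Let $\ph$ satisfy Assumptions~\ref{A1} and~\ref{A2}. For every sequence of integers $m=m(n)\ge0$ and every $\eps>0$,
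\[
\cR\big(\Delta_{n,m}\,\big|\,\Phi_\ph,\,n^\eps\rho_\ph^2(n,mn^{-\eps})\big)\longrightarrow0,\qquad
\inf_\Delta\cR\big(\Delta\,\big|\,\Phi_\ph,\,n^{-\eps}\rho_\ph^2(n,mn^{\eps})\big)\longrightarrow1 .
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
For $l\le l_n$, the ordered local powers of any $\ph'\in\Phi_\ph$ are at least $n^{-\eps/2}P_{l,i}$. Hence $\rho_{\ph'}^2(n,mn^{-\eps/2})\le n^{\eps/2}\rho_\ph^2(n,mn^{-\eps})$. The first claim follows from Theorem~\ref{thm:upper} with $\eps/2$.

For the second claim, let $l\le l_n$ attain the maximum in $\rho^2_\ph(n,mn^\eps)$. Passing to subsequences, we distinguish two cases.

If $V_l(mn^\eps)\le n^{\eps/2}V_l(\infty)$, then $\rho^2_\ph(n,mn^\eps)\le n^{\eps/2}\rho_\ph^2(n,\infty)$ and Corollary~\ref{co:known} applies.

Otherwise $d_l(mn^\eps)\ge1$. Let $r\le\sqrt{d_l(mn^\eps)}$ maximise $r/P_{l,r}$. Then
\[
n^{\eps/2}/P_{l,r}\le n^{\eps/2}V_l(\infty)<V_l(mn^\eps)\le2(l+1)r/P_{l,r}.
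\]
So $r\ge n^{\eps/3}$. Moreover $m\mu^\ph_{l,r^2}\le mP_{l,r^2}\le n^{-\eps}$ and $r/\mu^\ph_{l,r}\ge V_l(mn^\eps)/(C\ell)$. Proposition~\ref{pr:hidden} with $\eps/3$ gives the claim.
\end{proof}

We finally evaluate the radius on the classes suggested by the $L^4$-bound of Johannes and Neubert (2025), namely
\[
\Phi_{\sigma,K}=\Big\{\ph\in\cE_K:\ \sum_{j\in B_l}P_j^{-2}\le K2^{(4\sigma+1)l}\ \text{ for all }l\Big\}.
\]
Each of these errors, if known, allows the ordinary smooth rate $n^{-4(s-a)/(4s+4\sigma+1)}$ up to $n^{o(1)}$, provided that $\sigma+a\geq-1/4$.

\begin{co}[Three regimes]\label{co:rates}
Let $\sigma>1/2$ and $\sigma+a\ge-1/4$, and let $K$ be large enough in terms of $c$ and $\sigma$. For every sequence $m=m(n)$, Table~\ref{tab} gives the squared minimax radius up to $n^{o(1)}$ of the two-sample task over $\Phi_{\sigma,K}$. It is attained by $\Delta_{n,m}$.
\end{co}

\begin{table}[ht]
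\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{ccc}
\toprule
calibration sample & critical frequency $k_*$ & squared radius $k_*^{-2(s-a)}$\\
\midrule
$m\le n^{\frac{8\sigma}{8s+8\sigma+3}}$ & $n^{\frac4{8s+8\sigma+3}}$ & $n^{-\frac{8(s-a)}{8s+8\sigma+3}}$\\
in between & $(n^2m)^{\frac2{8s+12\sigma+3}}$ & $(n^2m)^{-\frac{4(s-a)}{8s+12\sigma+3}}$\\
$m\ge n^{\frac{4\sigma+1}{4s+4\sigma+1}}$ & $n^{\frac2{4s+4\sigma+1}}$ & $n^{-\frac{4(s-a)}{4s+4\sigma+1}}$\\
\bottomrule
\end{tabular}
\caption{Minimax radius over $\Phi_{\sigma,K}$, up to a factor $n^{o(1)}$.}\label{tab}
\end{table}

\begin{proof}[Proof of Corollary~\ref{co:rates}]
Put $r_*(k)=\sqrt k\wedge(k^{2\sigma+1/2}/m)$. The value $k_*$ in the table solves
\begin{equation}\label{eq:kstar}
k^{2s+2\sigma+1/2}\big(1\vee r_*(k)\big)^{1/2}=n .
\end{equation}
Let $\ph\in\Phi_{\sigma,K}$ and $k=2^l$. Markov's inequality gives $d_l(m)\le Cr_*^2(k)$. By the Cauchy--Schwarz inequality,
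\[
V_l(m)\le\big(1+d_l(m)^{1/4}\big)V_l(\infty)\le Ck^{2\sigma+1/2}\big(1\vee r_*(k)\big)^{1/2}.
\]
The right-hand side, multiplied by $k^{2a}$, is non-decreasing in $k$. Hence $\rho_\ph^2(n,m)\le Ck_*^{-2(s-a)}$. Replacing $m$ by $mn^{-\eps}$ changes $k_*$ by a factor $n^{O(\eps)}$. The upper bound follows from Theorem~\ref{thm:upper}.

For the lower bound we again pass to subsequences. Suppose first that $r_*(k_*)\le n^{4\eps}$, so that $k_*\ge n^{2/(4s+4\sigma+1)-O(\eps)}$. In Step 1 of the proof of Proposition~\ref{pr:hidden} take $\alpha_j=\pm\lambda j^{-\sigma}$. As $\sigma>1/2$, a small $\lambda$ and suitable signs ensure that $T$ has values in $[\frac12,\frac32]$. By \eqref{eq:presc} and the smoothness of $\chi$, this error has $P_j\asymp(j+1)^{-2\sigma}$. It belongs to $\Phi_{\sigma,K}$ for $K$ large. Corollary~\ref{co:known} and Illustration~\ref{il:1}(iii) give the lower bound $n^{-O(\eps)}k_*^{-2(s-a)}$.

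Suppose next that $r_*(k_*)>n^{4\eps}$. For $\lambda$ small,
\[
\mu_{l,i}=\lambda\sqrt{(l+1)i}\;2^{-(2\sigma+1/2)l}
\]
is a profile, and $\Phi(\mu)\subseteq\Phi_{\sigma,K}$ for $K$ large. Choose $l$ with $k_*/2<2^l\le k_*$ and $r=\lfloor n^{-2\eps}r_*(2^l)\rfloor$. The conditions of Proposition~\ref{pr:hidden} hold. By \eqref{eq:kstar}, $r/(n\mu_{l,r})\ge n^{-2\eps}4^{-sl}$. We obtain the same lower bound, and $\eps$ is arbitrary.
\end{proof}

The results determine exponents. They do not identify logarithmic factors, and so they do not resolve the logarithmic radii that arise for super smooth errors. We make no claim for $c=1$ or for errors that violate Assumption~\ref{A2}.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.
\item Belomestny, D. and Goldenshluger, A. (2020). Nonparametric density estimation from observations with multiplicative measurement errors. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
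\item Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49.
\item Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. \emph{Electron. J. Stat.} 15.
\item Brenner Miguel, S., Johannes, J. and Siebel, M. (2024). Multiplicative deconvolution under unknown error distribution. arXiv:2308.08423.
\item Butucea, C. (2007). Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.} 35.
\item Butucea, C., Matias, C. and Pouet, C. (2009). Adaptive goodness-of-fit testing from indirect observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45.
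\item Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45.
\item Farahi, A. and Vashistha, R. (2026). Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Johannes, J. and Neubert, B. (2025). Goodness-of-fit testing from observations with multiplicative measurement error. arXiv:2512.01838.
\item Johannes, J. and Siebel, M. (2026). Linear functional estimation under multiplicative measurement error with unknown error distribution. arXiv:2611.12516.
\item Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.
\item Laurent, B., Loubes, J.-M. and Marteau, C. (2011). Testing inverse problems: a direct or an indirect problem? \emph{J. Statist. Plann. Inference} 141.
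\item Marteau, C. and Sapatinas, T. (2017). Minimax goodness-of-fit testing in ill-posed inverse problems with partially unknown operators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 53.
\item Marteau, C. and Sapatinas, T. (2025). Minimax testing in a statistical inverse problem with unknown operator. arXiv:2509.01567.
\item Neumann, M. H. (1997). On the effect of estimating the error density in nonparametric deconvolution. \emph{J. Nonparametr. Stat.} 7.
\item Schluttenhofer, S. and Johannes, J. (2020). Adaptive minimax testing for circular convolution. arXiv:2007.06388.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
\item Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. \emph{Biometrika} 76.
\end{list}}

\appendix
\section{Auxiliary results}

The following facts are classical. For the inequalities of Remez and Bernstein in (i), see Borwein and Erd\'elyi (1995). For (ii), see Trefethen (2013, Chapter 8). Part (iii) is the Salem--Zygmund inequality (Kahane, 1985, Chapter 6), and (iv) is the $\chi^2$-bound for the total variation distance.

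\begin{lem}\label{lem:class}
\begin{itemize}
\item[(i)] Let $Q$ be a complex polynomial of degree at most $N$, and let $E\subseteq I_j$ have Lebesgue measure $|E|>0$. For $W\ge1$,
\[
\sup_{\zeta\in\mathbb C,\,|\zeta-j|\le W}|Q(\zeta)|\le(20W/|E|)^N\sup_E|Q| .
\]
If $|E|\ge1-\delta\ge1/2$, then $\sup_{I_j}|Q|\le e^{3N\sqrt\delta}\sup_E|Q|$.
\item[(ii)] A function that is holomorphic and bounded by $1$ on $|\operatorname{Im}\zeta|<y$ is, uniformly on $I_j$, within $Ce^{-N/C}$ of a polynomial of degree at most $N$. Here $C$ depends only on $y$.
\item[(iii)] Let $\omega_j$ be independent random signs and $M\ge2$. With probability at least $1-1/M$,
\[
\sup_z\Big|\sum_{j\le M}\omega_j\alpha_j\cos(2\pi jz)\Big|\le C\Big(\log M\sum_j\alpha_j^2\Big)^{1/2}.
\]
\item[(iv)] Let $\Lambda$ be the likelihood ratio, with respect to the null, of an alternative drawn from a prior, and let $\Lambda'$ belong to an independent draw. If the prior mean of $\E_0[\Lambda\Lambda']$ is at most $1+o(1)$, then every test has risk at least $1-o(1)$.
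\end{itemize}
\end{lem}

\begin{lem}[Empirical Mellin transform]\label{lem:max}
For $M\geq 1$ and i.i.d.\ positive variables $Z_1,\dots,Z_m$,
\[
\E\max_{0\le j<M}\int_{I_j}\Big|\frac1m\sum_{i\le m}\big(Z_i^{\theta+2\pi\iota t}-\E Z_1^{\theta+2\pi\iota t}\big)\Big|^2dt\le\frac{16\log(2M)}m\,\E Z_1^{2\theta}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $S(t)=\sum_i\omega_iZ_i^{\theta+2\pi\iota t}$ with random signs $\omega_i$. By symmetrisation, the left-hand side is at most $4m^{-2}\E\max_j\int_{I_j}|S|^2$.

Given the $Z_i$, the real and imaginary parts of $S(t)$ are sub-Gaussian with variances adding up to $\nu=\sum_iZ_i^{2\theta}$. By convexity, $\E_\omega\exp(|S(t)|^2/(4\nu))\le\sqrt2$. By Jensen's inequality the same bound holds with $\int_{I_j}|S|^2$ in place of $|S(t)|^2$. Hence $\E_\omega\max_j\int_{I_j}|S|^2\le4\nu\log(2M)$.
\end{proof}

\section{Local behaviour of Mellin transforms}

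\begin{lem}[The error transform on a cell]\label{lem:err}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and fix $\eta,\delta\in(0,1]$ and $W\ge1$. There are $n_0$ and $j_0$ such that the following holds for $n\ge n_0$.
\begin{itemize}
\item[(i)] For all $j\ge0$ and all $E\subseteq I_j$ with $|E|\ge\delta$, we have $P_j\le n^\eta\sup_E|\M[\ph]|^2+n^{-2}$.
\item[(ii)] For all $j\ge j_0$ and all complex $\zeta$ with $|\zeta-j|\le W$, we have $|\M[\ph](\zeta)|^2\le2n^\eta P_j+n^{-2}$.
\end{itemize}
The numbers $n_0$ and $j_0$ can be chosen uniformly over $\ph\in\cE_K$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
We may assume $\delta\le1/2$. Let $N=\lceil\lambda\ell\rceil$, with $\lambda\in(0,1)$ so small that $(20W/\delta)^N\le n^{\eta/4}$ for large $n$. Put $y=We^{3/\lambda}$.

By Assumption~\ref{A2} there is $j_0$ such that, for $j\ge j_0$, $\M[\ph]$ is holomorphic on the disc of radius $y$ around $j$, with a bound independent of $j$. By Cauchy's estimates, its Taylor polynomial of degree $N$ approximates it within $C(W/y)^N\le Cn^{-3}$ on the disc of radius $W$. Lemma~\ref{lem:class}(i) gives
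\[
\sup_{|\zeta-j|\le W}|\M[\ph](\zeta)|\le n^{\eta/4}\Big(\sup_E|\M[\ph]|+Cn^{-3}\Big)+Cn^{-3}.
\]
This proves (i) for $j\ge j_0$. It also proves (ii), because $E=\{t\in I_j:|\M[\ph](t)|^2\le2P_j\}$ has measure at least $1/2$.

On $[-\frac12,j_0]$ the analytic function $\M[\ph]$ has finitely many zeros. So for $j<j_0$ the quantity $\sup_E|\M[\ph]|$ is bounded below by a positive constant, and (i) holds for large $n$.

For $\ph\in\cE_K$, the transform is entire and bounded by $\exp(|\theta|+2\pi|\operatorname{Im}\zeta|)$. We can then take $j_0=0$, and all constants are uniform.
\end{proof}

The last lemma replaces pointwise division by $\M[\ph]$.

\begin{lem}[Division by the local power]\label{lem:div}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $\eta>0$. For all large $n$, all $f,f'\in\cD$ and all $j$ with $P_j\ge1/n$,
\[
\int_{I_j}|\M[f-f']|^2\le n^\eta\,\frac{e_j}{P_j}+n^{-3}.
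\]
The threshold for $n$ is uniform over $\ph\in\cE_K$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $h=f-f'$ and assume $\eta\le1$. The function $\M[h]$ is holomorphic and bounded by $2(1+v)$ on a fixed strip. By Lemma~\ref{lem:class}(ii), it is within $n^{-3}$ on $I_j$ of a polynomial of degree $N\le C\ell$. Fix $\delta\in(0,1/4)$, independent of $n$, such that $e^{3N\sqrt{2\delta}}\le n^{\eta/8}$. Consider
\[
E_1=\{t\in I_j:|\M[\ph](t)|^2\le n^{-\eta/2}P_j\},\qquad E_2=\{t\in I_j:|\M[h](t)\M[\ph](t)|^2>e_j/\delta\}.
\]
If $|E_1|\ge\delta$, then Lemma~\ref{lem:err}(i) with $\eta/4$ would give $P_j\le n^{-\eta/4}P_j+n^{-2}$. This is impossible for $P_j\ge1/n$. So $|E_1|<\delta$, and $|E_2|\le\delta$ by Markov's inequality.

The set $E=I_j\setminus(E_1\cup E_2)$ has measure at least $1-2\delta$, and $|\M[h]|^2\le n^{\eta/2}e_j/(\delta P_j)$ on $E$. The second inequality of Lemma~\ref{lem:class}(i) yields
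\[
\sup_{I_j}|\M[h]|\le n^{\eta/8}\Big\{\Big(\frac{n^{\eta/2}e_j}{\delta P_j}\Big)^{1/2}+n^{-3}\Big\}+n^{-3}.
\]
Squaring gives the claim.
\end{proof}

\end{document}
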